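# Consistency of Test-based Criteria for Two-group Discriminant Analysis when the Dimension Exceeds the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency of the test-based criterion of Fujikoshi and Sakurai, for two normal groups with a common covariance matrix, is known when $p/n\to c<1$. We remove this restriction by applying the same tests to a sequence of blocks of variables. Suppose that there are at most $s$ true variables, and that $\ell=\log n+s\log(2+p/n)$ is $o(n)$. The new criterion is then consistent, uniformly over all covariance matrices, if the noncentrality of each true variable exceeds a constant multiple of $\ell$. When $p/n\to c\in(0,\infty)$ and $s=o(\log n)$, it attains the optimal threshold $2\log p$ with $n^{o(1)}$ blocks. For $\liminf p/n>1$, we show that $(1-o(1))(p/n)^s$ blocks are necessary for uniform consistency of methods based on discretized affine-invariant statistics. Our criterion attains this number when $s$ is fixed, $p/n\to\infty$, and the noncentralities are of larger order than $\ell$. Finally, for $1<c<\infty$, a well-conditioned covariance matrix and a bounded Mahalanobis distance, we find the consistency boundary of the ridge-type criterion for thresholds between the orders $\log n$ and $n$. In the spherical case we also find it at the order $\log n$.

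*AMS 2000 subject classification:* primary 62H30; secondary 62H12

*Key Words and Phrases:* Consistency, Discriminant analysis, Lower bound, Ridge-type criterion, Selection of variables, Test-based criterion.

## 1. Introduction

We wish to find the variables with nonzero coefficients in the linear discriminant function, from $n$ observations on $p$ variables. Fujikoshi and Sakurai (2018) studied a test-based criterion $\mathrm{TC}_d$, which keeps a variable when its likelihood ratio statistic exceeds $d$. It examines only $p$ subsets, and needs no condition on the eigenvalues of the covariance matrix $\Sigma$. Their main theorem is stated for $p/n\to c\in(0,\infty)$. However, $\mathrm{TC}_d$ is undefined for $p>n-2$, and the proof uses $c<1$. The extension to several groups by Oda et al. (2020) also assumes $c<1$. For $p>n-2$, Fujikoshi and Sakurai proposed a ridge-type criterion and examined it only by simulation.

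Other methods are available for $p>n$. The selection theory for $\ell_1$-penalized discriminant analysis in Mai et al. (2012) and Kolar and Liu (2015) uses an irrepresentable condition on $\Sigma$. Kolar and Liu avoid this condition by an exhaustive search over subsets of size $s$. Misra et al. (2020) use exhaustive search to avoid eigenvalue conditions in graphical models. For prediction in regression with arbitrary $\Sigma$ and fixed $s$, Kelner et al. (2023) reduce the cost to about $p^{s-\Omega(1/s)}$. Tian and Feng (2021, 2023) use the random subspaces of Ho (1998). Their discriminant theory has eigenvalue conditions, and their screening theory assumes a gap which exceeds the uniform error of the criterion over all subspaces.

This paper has three parts.

1. We extend $\mathrm{TC}_d$ to a criterion which is consistent for every $c\in(0,\infty)$, and also for $p/n\to\infty$, under sparsity and signal conditions alone. For finite $c$ and $s=o(\log n)$, the signal condition is optimal, including its constant.
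2. We give a lower bound for the number of blocks that must be examined, within a class of methods containing those based on likelihood ratio tests. Our criterion matches it in the regimes of Theorem 4.2.
3. We show that the ridge-type criterion with $d=\sqrt n$ is consistent for $1<c<\infty$ in the spherical model simulated by Fujikoshi and Sakurai. One nonzero correlation can make it inconsistent for every $d=o(n)$.

The idea of drawing blocks until one contains the whole support is old. It underlies information set decoding (Prange 1962), and a count of the form $(p/\text{block size})^s$ appears in Tian and Feng (2023). Our additions are a way of passing the selection between blocks at little statistical cost, and the converse.

Section 2 defines the criterion, and Section 3 gives its consistency. Section 4 concerns the number of blocks, and Section 5 the ridge-type criterion. Section 6 lists limitations. The proofs are collected in the Appendix.

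## 2. Sweeping Test-based Criterion

We observe independent samples of sizes $n_1,n_2$ from $\mathrm N_p(\mu^{(1)},\Sigma)$ and $\mathrm N_p(\mu^{(2)},\Sigma)$, where $\Sigma$ is positive definite. Put

$$n=n_1+n_2,\quad \nu=n-2,\quad g^2=n_1n_2/n,\quad \delta=\mu^{(1)}-\mu^{(2)},\quad \beta=\Sigma^{-1}\delta .$$

Let $\omega=\{1,\dots,p\}$, $j_*=\{i:\beta_i\ne0\}$ and $p_*=|j_*|\ge1$. With $\mathbf S$ the pooled covariance matrix, the statistics

$$z=g(\bar y^{(1)}-\bar y^{(2)})\sim \mathrm N_p(g\delta,\Sigma),\qquad W=\nu\mathbf S\sim \mathrm W_p(\nu,\Sigma)$$

are independent. For $j\subset\omega$, let $\Delta_j$ be the population Mahalanobis distance of the subvector $y_j$. Write $\Delta=\Delta_\omega$ and $(-i)=\omega\setminus\{i\}$.

For $|j|\le\nu$, let $D_j$ be the sample Mahalanobis distance, with $D_\emptyset=0$, and put $L_j=\log(1+g^2D_j^2/\nu)$. For $d>0$ define

$$\mathrm T_{d,i}(j)=n(L_j-L_{j\setminus i})-d,\qquad \mathrm{TC}_d(j)=\{i\in j:\mathrm T_{d,i}(j)>0\}. \tag{2.1}$$

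The criterion of Fujikoshi and Sakurai is $\mathrm{TC}_d(\omega)$.

Choose positive integers $s,m,h$ such that

$$q=\min(p,\,m+sh)\le n-2 .$$

Here $s$ serves as an upper bound for $p_*$. Fix a partition of $\omega$ into $K=\lceil p/h\rceil$ *cells* of size at most $h$. Let $H(j)$ be the union of the cells meeting $j$ if $|j|\le s$, and let $H(j)=\emptyset$ otherwise. Take *blocks* $B_1,\dots,B_N\subset\omega$ of size at most $m$, independently of the data. The *sweeping test-based criterion* is defined by

$$\hat j_0=\emptyset,\qquad \hat j_t=\mathrm{TC}_d\big(B_t\cup H(\hat j_{t-1})\big),\qquad \mathrm{STC}_d=\hat j_N. \tag{2.2}$$

Each round needs one matrix inversion of order at most $q$, and $O(n^3)$ operations in all. If $N=1$ and $B_1=\omega$, we recover $\mathrm{TC}_d$.

The set carried into the next round depends on the data, so the analysis must allow for all its possible values. This is the reason for carrying whole cells. When $p$ and $sh$ are of order $n$, there are only $e^{O(s)}$ possible sets $H(j)$, compared with about $\binom ps$ possible sets $j$.

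## 3. Consistency of $\mathrm{STC}_d$ under High-dimensional Framework

We measure the weakest true variable by

$$\theta=\min_{i\in j_*}\frac{g^2(\Delta^2-\Delta_{(-i)}^2)}{n+g^2\Delta_{(-i)}^2},$$

and call $n\theta$ its noncentrality. Let $\Theta(s,\theta_0)$ be the set of all $(\mu^{(1)},\mu^{(2)},\Sigma)$ with $1\le p_*\le s$ and $\theta\ge\theta_0$. A method $\hat j$ is *uniformly consistent* if

$$\inf_{\Theta(s,\theta_0)}P(\hat j=j_*)\to1\qquad(n\to\infty).$$

All quantities may depend on $n$. We refer to the following assumptions.

**A1** (The true model): the parameter belongs to $\Theta(s,\theta_0)$.

**A2** (Proportional framework): $p/n\to c\in(0,\infty)$.

**B1** (The threshold): $d/n\to0$.

The sweep can fail in three ways: no block contains $j_*$, a redundant variable passes its test, or a true variable fails its test. These give the three terms of our basic bound. Put

$$\pi=P(\text{no }B_t\text{ contains }j_*),\qquad f=n-q-1,\qquad M=N+\sum_{k=0}^s\binom Kk .$$

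**Theorem 3.1.** *Assume A1, and let $\eta>0$ satisfy*

$$(1-3\eta)\sqrt{\theta_0}-\eta>\sqrt{e^{d/n}-1}. \tag{3.1}$$

*Then*

$$P(\mathrm{STC}_d\ne j_*)\le\pi+Mq\,e^{-fd/(2n)}+4Ms\,e^{-f\eta^2/2}. \tag{3.2}$$

For fixed $\alpha\in(0,1/4]$, the *standard design* takes

$$m=\lfloor\alpha n\rfloor,\qquad h=\lfloor\alpha n/s\rfloor,\qquad N=\lceil(1+2p/m)^s\log n\rceil .$$

Its blocks are drawn independently and uniformly from the subsets of size $\min(m,p)$. Recall that $\ell=\log n+s\log(2+p/n)$.

**Theorem 3.2.**

(1) *There is an absolute constant $C$ with the following property. If B1 holds, $d\ge C\ell$ and $n\theta_0\ge9d$, then $\mathrm{STC}_d$ with the standard design for $\alpha=1/4$ is uniformly consistent.*

(2) *Assume A2, B1 and $s=o(\log n)$. Suppose that, for some fixed $a>0$,*

$$d\ge(2+a)\log n,\qquad n\theta_0\ge(1+a)d .$$

*Then $\mathrm{STC}_d$ with the standard design is uniformly consistent whenever $(1-2\alpha)(2+a)>2$. It uses $N=n^{o(1)}$ rounds.*

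(3) *If $p\to\infty$ and $0<n\theta_0\le(2-a)\log p$ for some fixed $a>0$, then $\inf_{\Theta(s,\theta_0)}P(\hat j=j_*)\to0$ for every method $\hat j$.*

Part (3) is the familiar bound for a normal mean vector (see, e.g., Butucea et al. 2018). We include it to show that (2) attains the optimal threshold $n\theta_0\sim2\log p$.

In Theorem 3.1 of Fujikoshi and Sakurai, $p_*$ and $\Delta$ are bounded, the group proportions have positive limits, and $d$ grows as a power of $n$. Their proof also takes the differences $\Delta^2-\Delta^2_{(-i)}$, $i\in j_*$, to be bounded away from zero, so that $\theta$ is bounded away from zero. Part (2), with $s=\lceil\log\log n\rceil$, gives their conclusion for $\mathrm{STC}_d$ and every $c\in(0,\infty)$, without knowledge of $p_*$. It also permits unbounded $\Delta$, and $\theta$ as small as $(2+\epsilon)n^{-1}\log p$ for any fixed $\epsilon>0$.

## 4. The Number of Rounds

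When $c<1$, one round suffices if B1 holds, $d/\log n\to\infty$ and $n\theta_0\ge9d$. This follows from Theorem 3.1 with $N=1$, $m=s=h=p$, $B_1=\omega$ and $\eta=\sqrt{d/n}$. We now show that the situation changes at $c=1$.

Let $\mathcal V_j\subset\mathbb R^n$ be spanned by the vector of ones and the data columns indexed by $j$. A statistic of $y_j$ which is invariant under nonsingular affine transformations of $y_j$ is a function of $\mathcal V_j$. Examples are $D_j$ and the cross-validated error rate of Fisher's rule. For $|j|\ge n-1$ we have $\mathcal V_j=\mathbb R^n$ almost surely, so such subsets carry no invariant information.

An *$N$-round invariant method* proceeds as follows. In round $t$ it chooses a set $C_t$ with $|C_t|\le n-2$. For each nested pair $j\subset j'\subset C_t$, it chooses a Borel function with countably many values, and receives its value at $(\mathcal V_j,\mathcal V_{j'})$. The choices and the final output depend only on earlier answers and on an independent random seed. Computation is otherwise unrestricted.

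This permits exact likelihood ratio tests between nested models, and criterion values rounded to any finite number of digits. It does not include infinitely precise comparisons of non-nested models. The criterion (2.2) is an $N$-round invariant method.

**Theorem 4.1.** *Let $1\le s\le n-2<p$ and $\theta_0>0$. Every $N$-round invariant method satisfies*

$$\inf_{\Theta(s,\theta_0)}P(\hat j=j_*)\le\frac{N\binom{n-2}{s}+1}{\binom ps}.$$

The closest earlier result known to us is that of Cover and Van Campenhout (1977). They showed that the error rates of subsets can have any ordering compatible with inclusion, so that finding the best subset of a given size can require exhaustive search. This does not apply to $j_*$, which is determined by the $p+1$ distances $\Delta,\Delta_{(-i)}$. The obstruction in Theorem 4.1 comes from the sample size.

**Theorem 4.2.** *Suppose that $\liminf p/n>1$, $\ell=o(n)$ and $n\theta_0/\ell\to\infty$.*

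(1) *A uniformly consistent invariant method needs $N\ge(1-o(1))(p/n)^s$ rounds.*

(2) *If $s$ is fixed and $p/n\to\infty$, then $\mathrm{STC}_d$, with suitable $d$ and design, is uniformly consistent with $N=(1+o(1))(p/n)^s$.*

(3) *If $s\to\infty$, then $\mathrm{STC}_d$, with suitable $d$ and design, is uniformly consistent with $N=(p/n)^{(1+o(1))s}$.*

In particular, under these conditions and A2, polynomially many rounds suffice if and only if $s=O(\log n)$. Sufficiency follows from Theorem 3.2(1).

## 5. Ridge-type Criterion

The ridge-type criterion of Fujikoshi and Sakurai, denoted here by $\mathrm{RTC}_d$, is $\mathrm{TC}_d(\omega)$ with each $D_j$ computed from the corresponding submatrix of

$$\hat\Sigma_\lambda=(W+\lambda I_p)/n,\qquad \lambda=\operatorname{tr}W/(np).$$

We study it under the following assumption.

**A3**: $p/n\to c\in(1,\infty)$, $g^2/n\to\kappa>0$, $\Delta=O(1)$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.

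Let $\tau>0$ solve $\operatorname{tr}(I_p+\tau\Sigma)^{-1}=p-\nu$, and put

$$\Gamma=(I_p+\tau\Sigma)^{-1},\qquad \psi_i=\frac{g^2(\Gamma\delta)_i^2}{\Gamma_{ii}\,(\operatorname{tr}\Gamma\Sigma+g^2\delta'\Gamma\delta)} .$$

Write $\psi_+=\min_{i\in j_*}\psi_i$ and $\psi_-=\max_{i\notin j_*}\psi_i$, an empty maximum being zero.

**Theorem 5.1.** *Assume A3, B1 and $d/\log n\to\infty$. Then $P(\mathrm{RTC}_d=j_*)\to1$ if*

$$\limsup n\psi_-/d<1<\liminf n\psi_+/d .$$

*The probability tends to $0$ if $\liminf n\psi_-/d>1$ or $\limsup n\psi_+/d<1$. If $\liminf\psi_->0$, it tends to $0$ under A3 and B1 alone.*

Thus the ridge-type criterion selects according to $\Gamma\delta$, rather than $\Sigma^{-1}\delta$. These vectors have the same support when $\Sigma$ is diagonal, but not in general.

For example, let $\Sigma$ be the identity except for $\Sigma_{12}=\Sigma_{21}=\rho$, with $0<|\rho|<1$ fixed, and let $\beta=(1,0,\dots,0)'$. Then

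$$(\Gamma\delta)_2=\frac{\rho}{(1+\tau)^2-\tau^2\rho^2},\qquad \tau\to\frac1{c-1}.$$

Hence $\liminf\psi_->0$, and $\mathrm{RTC}_d$ is inconsistent for every $d=o(n)$. Theorem 3.2 does apply to this example.

In the spherical case we can also treat thresholds of order $\log n$.

**Theorem 5.2.** *Assume A3 and B1, with $\Sigma=\sigma^2I_p$ and $\Delta\to\Delta_0$. Suppose that the $|\delta_i|$, $i\in j_*$, are bounded away from zero. Put*

$$d_0=\frac{2}{c+\kappa\Delta_0^2}+\frac{2}{c(c-1)} .$$

*Then $P(\mathrm{RTC}_d=j_*)$ tends to $1$ if $\liminf d/\log n>d_0$, and to $0$ if $\limsup d/\log n<d_0$.*

In this model $\mathrm{RTC}_{\sqrt n}$ is therefore always consistent, and $\mathrm{RTC}_2$ never is. The criterion $\mathrm{RTC}_{\log n}$ is consistent for all $c\ge3$, and inconsistent for all $1<c\le2$.

We may compare this with Table 5.1 of Fujikoshi and Sakurai, where $\kappa\Delta^2=3$. For $(n,p)=(100,300)$ the formula gives $d_0=2/3$, and their selection rate for $d=\log n$ is $0.95$. For $(n,p)=(100,110)$ it gives $d_0\approx18.7$, and their rate is $0.00$.

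## 6. Concluding Remarks

Test-based selection extends beyond $p=n$ without conditions on the eigenvalues of $\Sigma$. The price is about $(p/n)^s$ rounds, and invariant methods cannot avoid it. The ridge-type modification needs one matrix inversion, but it changes the target of selection.

The constant in the signal condition is shown to be optimal only under A2 and $s=o(\log n)$. We do not claim that the term $s\log(2+p/n)$ is necessary for larger $s$. Theorem 4.1 is a worst-case statement, proved with very ill-conditioned covariance matrices, and it does not bound the running time of methods outside the class of Section 4. Normality is used throughout.

## Appendix: Proofs of the Theorems

### A.1. Preliminary Lemmas

We use the following standard facts (see, e.g., Boucheron et al. 2013 and Davidson and Szarek 2001).

- A 1-Lipschitz function of a standard normal vector has variance at most 1. It exceeds its mean by $x$, or falls below it by $x$, each with probability at most $e^{-x^2/2}$.
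- The least singular value of a $\nu\times p$ standard normal matrix, $p\ge\nu$, is below $\sqrt p-\sqrt\nu-x$ with probability at most $e^{-x^2/2}$.
- For standard normal $\zeta$ and positive semidefinite $A$, we have $|\zeta'A\zeta-\operatorname{tr}A|\le2\|A\|_F\sqrt x+2\|A\|x$ with probability at least $1-2e^{-x}$.

We also use the following distributional result (Fujikoshi et al. 2010; Lemma A1 of Fujikoshi and Sakurai 2018). Let $j$ be nonrandom, $i\in j$ and $k=|j|\le n-2$. Then $\exp(L_j-L_{j\setminus i})-1$ is distributed as

$$F=\frac1{U_3}\left[Z+\left\{g^2(\Delta_j^2-\Delta_{j\setminus i}^2)\frac{U_1}{U_1+U_2}\right\}^{1/2}\right]^2, \tag{A.1}$$

where $Z\sim \mathrm N(0,1)$, $U_1\sim\chi^2_{n-k}$, $U_2\sim\chi^2_{k-1}(g^2\Delta^2_{j\setminus i})$ and $U_3\sim\chi^2_{n-k-1}$ are independent. For $k=1$, $U_2=0$.

**Lemma A1.** *Assume A1 and (3.1). For every nonrandom $j\supset j_*$ with $|j|\le q$,*

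$$P(\mathrm{TC}_d(j)\ne j_*)\le q\,e^{-fd/(2n)}+4s\,e^{-f\eta^2/2}.$$

*Proof.* Put $x=e^{d/n}-1$ and $f_j=n-|j|-1\ge f$. Variable $i$ is selected with probability $P(F>x)$. Since $\delta_j=\Sigma_{jj}\beta_j$, we have $\Delta_j=\Delta$, and the same holds for every superset of $j_*$.

If $i\in j\setminus j_*$, then $F=Z^2/U_3$. The inequality $P(|Z|>u)\le e^{-u^2/2}$ gives

$$P(F>x)\le \mathrm E\,e^{-xU_3/2}=(1+x)^{-f_j/2}\le e^{-fd/(2n)} .$$

Now let $i\in j_*$, and put $b=n+g^2\Delta^2_{j\setminus i}$. Since $\Delta_{j\setminus i}\le\Delta_{(-i)}$, we have $g^2(\Delta^2-\Delta^2_{j\setminus i})/b\ge\theta_0$. The variance bound gives $\mathrm E\sqrt{U_1}\ge\sqrt{f_j}$. Also $\mathrm E(U_1+U_2)\le b$ and $b\ge f_j$. By concentration, each of the inequalities

$$Z\ge-\eta\sqrt{f_j},\qquad \sqrt{U_1}\ge(1-\eta)\sqrt{f_j},$$

$$\sqrt{U_1+U_2}\le(1+\eta)\sqrt b,\qquad \sqrt{U_3}\le(1+\eta)\sqrt{f_j}$$

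fails with probability at most $e^{-f\eta^2/2}$. Condition (3.1) forces $\eta<1/3$. When all four inequalities hold,

$$\sqrt F\ge\frac{1-\eta}{(1+\eta)^2}\sqrt{\theta_0}-\frac{\eta}{1+\eta}\ge(1-3\eta)\sqrt{\theta_0}-\eta>\sqrt x .$$

Summing over $i\in j$ proves the lemma. ∎

**Lemma A2.** *Suppose that random matrices $X_\varepsilon$ of fixed size converge almost surely to $X_0$, and that their laws converge in total variation. If $\varphi$ is Borel and takes countably many values, then $P(\varphi(X_\varepsilon)\ne\varphi(X_0))\to0$.*

*Proof.* For a Borel set $E$ and a continuous function $u$ with values in $[0,1]$, the two modes of convergence give

$$\limsup_{\varepsilon\to0} \mathrm E|1_E(X_\varepsilon)-1_E(X_0)|\le2\,\mathrm E|1_E(X_0)-u(X_0)| .$$

The right side can be made arbitrarily small. Thus $P(\varphi(X_0)=v,\ \varphi(X_\varepsilon)\ne v)\to0$ for each value $v$. Sum over $v$ by dominated convergence. ∎

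Approximations of the next type are known in random matrix theory (see, e.g., Dereziński et al. 2020). We prove the version with the rate that we need. Put $e_n=(\log n/n)^{1/2}$.

**Lemma A3.** *Assume A3, and let $\Pi$ be the orthogonal projection onto the null space of $W$. Then $\tau=O(1)$. There is a constant $C$ such that, for large $n$ and all nonrandom unit vectors $u,v$,*

$$P\big(|u'(\Pi-\Gamma)v|>Ce_n\big)\le n^{-2}.$$

*Moreover, $|\operatorname{tr}(\Pi-\Gamma)\Sigma|\le Cne_n$ with probability tending to 1.*

*Proof.* The inequality $(p-\nu)/p\le\{1+\tau\lambda_{\min}(\Sigma)\}^{-1}$ bounds $\tau$. By rotation we may take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Write $W=X'X$, where $X=\mathbf Z\Sigma^{1/2}$ and $\mathbf Z$ is a $\nu\times p$ standard normal matrix with columns $\zeta_k$. Put $A=XX'$ and $A_k=A-\sigma_k\zeta_k\zeta_k'$. Then

$$\Pi=I_p-X'A^{-1}X,\qquad \Pi_{kk}=(1+\sigma_k\zeta_k'A_k^{-1}\zeta_k)^{-1}.$$

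The vector $\zeta_k$ is independent of $A_k$. By the facts listed above, with probability $1-O(n^{-1})$ we have, uniformly in $k$,

$$\|A_k^{-1}\|=O(n^{-1}),\qquad \zeta_k'A_k^{-1}\zeta_k=\operatorname{tr}A_k^{-1}+O(e_n).$$

The rank-one inversion formula gives $0\le\operatorname{tr}A_k^{-1}-\operatorname{tr}A^{-1}\le\|A_k^{-1}\|$. On this event, therefore,

$$\Pi_{kk}=(1+\sigma_k\hat\tau)^{-1}+O(e_n),\qquad \hat\tau=\operatorname{tr}A^{-1}=O(1).$$

Now $\operatorname{tr}\Pi=p-\nu$, and the derivative of $x\mapsto p^{-1}\sum_k(1+\sigma_kx)^{-1}$ is bounded away from zero on bounded subsets of $[0,\infty)$. Hence $\hat\tau=\tau+O(e_n)$ and $\Pi_{kk}=\Gamma_{kk}+O(e_n)$. This proves the trace assertion. Changing the signs of columns of $X$ shows that $\mathrm E\Pi$ is diagonal. Since $0\le\Pi_{kk}\le1$, we obtain $\|\mathrm E\Pi-\Gamma\|=O(e_n)$.

Suppose that $X$ and $\tilde X$ both have least singular value at least $b$. With $X^+$ the Moore–Penrose inverse,

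$$(I-\Pi)\tilde\Pi=X^+(X-\tilde X)\tilde\Pi,\qquad \Pi-\tilde\Pi=\Pi(I-\tilde\Pi)-(I-\Pi)\tilde\Pi .$$

The first identity and its symmetric counterpart give $\|\Pi-\tilde\Pi\|\le2\|X-\tilde X\|/b$. Thus $u'\Pi v$ is an $O(n^{-1/2})$-Lipschitz function of $\mathbf Z$ outside a set of exponentially small probability. Extend it to a function on the whole space with the same Lipschitz constant and values in $[-1,1]$. This changes its mean by an exponentially small amount, and concentration completes the proof. ∎

### A.2. Proof of Theorem 3.1

Condition on the blocks, and suppose that $B_{t_0}\supset j_*$ for some $t_0$, taken to be the first such index. Consider the sets

$$B_{t_0}\cup H\quad(H\text{ a union of at most }s\text{ cells}),\qquad B_t\cup H(j_*)\quad(t>t_0).$$

There are at most $M$ of them. They do not depend on the data, they contain $j_*$, and their sizes are at most $q$.

Suppose that $\mathrm{TC}_d(j)=j_*$ for each of these sets. Then $\hat j_{t_0}=j_*$, whatever $\hat j_{t_0-1}$ is. By induction, $\hat j_t=j_*$ for all $t\ge t_0$. Lemma A1 and a union bound give (3.2). ∎

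### A.3. Proof of Theorem 3.2

We first record two general bounds. Since $\sum_{k\le s}\binom Kk\le\binom{K+s}{s}$,

$$M\le N+\{e(2+p/(sh))\}^s. \tag{A.2}$$

If B1 holds and $n\theta_0\ge9d$, then $\eta=\sqrt{d/n}$ satisfies (3.1) for large $n$. For $s\le n$ this gives

$$P(\mathrm{STC}_d\ne j_*)\le\pi+5nMe^{-fd/(2n)}. \tag{A.3}$$

In both (1) and (2) we have $s=o(n)$. Thus $s\le m/2$ and $sh\ge\alpha n/2$ for large $n$. A block contains $j_*$ with probability at least $(1+2p/m)^{-s}$. Using (A.2), we obtain

$$\pi\le n^{-1},\qquad f\ge(1-2\alpha)n-1,\qquad \log M\le\log\log n+C_\alpha s\log(2+p/n),$$

where $C_\alpha$ depends only on $\alpha$.

(1) Here $f\ge n/3$ and $\log(nM)\le C_1\ell$ for an absolute constant $C_1$. With $C=6(C_1+1)$, the right side of (A.3) is at most $n^{-1}+5e^{-\ell}\le6/n$.

(2) Here $M=n^{o(1)}$. The second term of (3.2) is at most $n^{1-(1-2\alpha)(2+a)/2+o(1)}$, which tends to zero. Take $\eta=b\sqrt{d/n}$, where $b=(\sqrt{1+a}-1)/2$. The left side of (3.1) is at least $(1+b-o(1))\sqrt{d/n}$, while its right side is $(1+o(1))\sqrt{d/n}$. So (3.1) holds for large $n$. The last term of (3.2) is then at most $n^{-b^2+o(1)}$.

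(3) Take $\Sigma=I_p$ and $n_1\mu^{(1)}+n_2\mu^{(2)}=0$. Let $g\delta$ have one nonzero entry, equal to $\sqrt{n\theta_0}$, at a uniformly distributed position. These parameters lie in $\Theta(s,\theta_0)$, and $z$ is sufficient. The Bayes rule selects the largest entry of $z$. The true entry is $\sqrt{n\theta_0}+O_p(1)$, and the maximum of the others is $(1+o_p(1))\sqrt{2\log p}$. Hence the Bayes probability of success tends to zero. ∎

### A.4. Proof of Theorem 4.1

We construct models in which all subsets of a given size look alike, unless they contain the whole true set.

*Step 1: the models.* Let $\xi_1,\dots,\xi_p$ be independent normal variables with unit variance within each group. All means are zero, except that $\xi_p$ has mean $\Delta=(2n\theta_0/g^2)^{1/2}$ in the first group. Let $\Xi$ be their $n\times p$ data matrix.

Fix $J\subset\omega$ with $|J|=s$, and let $a_p$ be its indicator vector. Choose $a_1,\dots,a_{p-1}\in a_p^\perp$ so that, for every nonempty $j\not\supset J$, the matrix $A_j$ formed by the rows $j$ of $(a_1,\dots,a_{|j|})$ is nonsingular. This is possible because the coordinate projection $a_p^\perp\to\mathbb R^j$ is onto for such $j$. Each of the finitely many determinants is therefore a nonzero polynomial on $(a_p^\perp)^{p-1}$. Taking $j=(-i)$ with $i\in J$ shows that $a_1,\dots,a_p$ is a basis.

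For $\varepsilon>0$ define

$$y=\sum_{k=1}^p\varepsilon^k\xi_ka_k .$$

This is a nonsingular transformation of $\xi$, so its Mahalanobis distance is $\Delta$. Its discriminant function is proportional to $\xi_p=a_p'y/(s\varepsilon^p)$. Thus $j_*=J$.

For $j\not\supset J$ with $|j|=k$, we have

$$x^{(j)}:=\operatorname{diag}(\varepsilon^{-1},\dots,\varepsilon^{-k})A_j^{-1}y_j=(\xi_1,\dots,\xi_k)'+O(\varepsilon)\,\xi, \tag{A.4}$$

where $O(\varepsilon)$ is a nonrandom matrix, and $n,p$ are fixed. Hence $\Delta_j\to0$ as $\varepsilon\to0$. In particular $\theta\to2\theta_0$, so the model lies in $\Theta(s,\theta_0)$ for small $\varepsilon$.

*Step 2: one answer.* Let $\mathcal V_k^\circ$ be spanned by the vector of ones and the first $k$ columns of $\Xi$. Consider $j\subset j'$ with $j'\not\supset J$, of sizes $k\le k'$. Append the last $k'-k$ components of $x^{(j')}$ to $x^{(j)}$, and let $X_\varepsilon$ be the data matrix of the resulting vector.

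By (A.4), $X_\varepsilon$ converges almost surely to the first $k'$ columns of $\Xi$. The laws are normal with a nonsingular limit, so they converge in total variation. For small $\varepsilon$, the vector is a nonsingular transformation of $y_{j'}$. Together with the vector of ones, the first $k$ columns of $X_\varepsilon$ therefore span $\mathcal V_j$, and all its columns span $\mathcal V_{j'}$. By Lemma A2, every permitted function $\varphi$ satisfies

$$P\{\varphi(\mathcal V_j,\mathcal V_{j'})\ne\varphi(\mathcal V_k^\circ,\mathcal V_{k'}^\circ)\}\to0. \tag{A.5}$$

*Step 3: the whole run.* Run the method with the same seed, but with every $\mathcal V_j$ replaced by $\mathcal V^\circ_{|j|}$. Denote its sets and output by $C_t^\circ$ and $\hat j^\circ$. They depend on neither $J$ nor $\varepsilon$.

Given the seed, this run has countably many possible lists of answers. Each list determines a fixed finite list of questions. If no $C_t^\circ$ contains $J$, then (A.5) applies to all these questions. Dominated convergence, over the lists and the seed, gives

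$$P(\hat j\ne\hat j^\circ,\ \text{no }C_t^\circ\text{ contains }J)\to0 .$$

Consequently, for every $J$ of size $s$,

$$\inf_{\Theta(s,\theta_0)}P(\hat j=j_*)\le P(\hat j^\circ=J)+\sum_{t=1}^NP(J\subset C_t^\circ).$$

Each $C_t^\circ$ contains at most $\binom{n-2}s$ such sets $J$. Averaging over $J$ proves the theorem. ∎

### A.5. Proof of Theorem 4.2

Part (1) follows from Theorem 4.1, since $\binom{n-2}s/\binom ps\le(n/p)^s$ and $\binom ps\ge p$.

For (2) and (3), put

$$d=\{\ell n\min(1,\theta_0)\}^{1/2},\quad \gamma=(\ell/d)^{1/2},\quad m=\lfloor(1-3\gamma)n\rfloor,\quad h=\lfloor\gamma n/s\rfloor .$$

Then $d/n\to0$, $n\theta_0/d\to\infty$, $\gamma\to0$ and $\gamma n/s\to\infty$. Also $f\ge\gamma n$ for large $n$. If $\log N=O(\ell)$, then (A.2) gives

$$\log(nM)=O(\ell\log(1/\gamma)),\qquad fd/(2n)\ge\ell/(2\gamma).$$

The last term of (A.3) therefore tends to zero. It remains to construct the stated number of blocks with $\pi\to0$ uniformly in $j_*$.

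(3) Take $N=\lceil s\{p/(m-s)\}^s\rceil$ independent uniform blocks of size $m$. Each contains $j_*$ with probability at least $\{(m-s)/p\}^s$, so $\pi\le e^{-s}$. Since $m-s\sim n$ and $\liminf p/n>1$, we have $\log N=(1+o(1))s\log(p/n)$.

(2) We use a random form of the finite-geometry coverings of Gordon et al. (1996). Let $r$ be the least prime with $r\ge p/m$. By the prime number theorem, $r\sim p/n$. Place the variables in the array $\{1,\dots,m\}\times\mathbb F_r$ by a uniform random injection. Independently, draw independent uniform vectors $v_1,\dots,v_m\in\mathbb F_r^s$. For $x\in\mathbb F_r^s$, let $B_x$ consist of the variables at the positions $(k,v_k'x)$, $1\le k\le m$. This gives $r^s\sim(p/n)^s$ blocks of size at most $m$.

The true variables occupy distinct rows, except with probability at most $s^2/m$. The vectors of those rows are then linearly independent, except with probability at most $\sum_{k=0}^{s-1}r^{k-s}\le1/(r-1)$. In that case the linear equations expressing $j_*\subset B_x$ have a solution $x$. Hence $\pi\to0$. ∎

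### A.6. Proof of Theorem 5.1

Put $Q=\lambda(W+\lambda I_p)^{-1}$. The partitioned inverse formula shows that the ridge-type statistic is $-n\log(1-R_i)-d$, where

$$R_i=\frac{(Qz)_i^2}{Q_{ii}(\lambda\nu/n+z'Qz)}. \tag{A.6}$$

Thus $i$ is selected exactly when $nR_i>n(1-e^{-d/n})=(1+o(1))d$.

The following bounds hold uniformly in $i$, with probability tending to 1. We have $\|\delta\|=O(1)$, $\|z\|=O(\sqrt n)$ and $\lambda=O(1)$. The nonzero eigenvalues of $W$ are at least a constant multiple of $n$. Therefore

$$\|Q-\Pi\|=O(n^{-1}). \tag{A.7}$$

Write $z=g\delta+w$, where $w\sim\mathrm N_p(0,\Sigma)$ is independent of $\Pi$. Conditioning on $\Pi$ shows that $(\Pi w)_i$ and $\delta'\Pi w$ are $O(\sqrt{\log n})$, and that $w'\Pi w=\operatorname{tr}\Pi\Sigma+O(ne_n)$. Apply Lemma A3 to the $2p+1$ quantities $\Pi_{ii}$, $(\Pi\delta)_i$ and $\delta'\Pi\delta$. We obtain

$$Q_{ii}=\Gamma_{ii}+O(e_n),\qquad (Qz)_i=g(\Gamma\delta)_i+O(\sqrt{\log n}),$$

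$$z'Qz=\operatorname{tr}\Gamma\Sigma+g^2\delta'\Gamma\delta+O(ne_n).$$

Both $\Gamma_{ii}$ and $n^{-1}\operatorname{tr}\Gamma\Sigma$ are bounded away from zero, and $\psi_i\le1$ by the Cauchy–Schwarz inequality. Substitution in (A.6) gives

$$\max_i\left|\sqrt{nR_i}-\sqrt{n\psi_i}\right|=O(\sqrt{\log n}). \tag{A.8}$$

When $d/\log n\to\infty$, this error is $o(\sqrt d)$, and the first two assertions follow. If $\liminf\psi_->0$, then (A.8) gives a redundant variable with $nR_i$ of order $n$. It is selected for every $d=o(n)$. ∎

### A.7. Proof of Theorem 5.2

By scale invariance take $\sigma=1$. The assumptions imply that $p_*$ is bounded and $\liminf\psi_+>0$. By (A.8), all true variables are selected with probability tending to 1.

Put $b_0=1-1/c$ and $a_0=c+\kappa\Delta_0^2$. Here $\Gamma=(1-\nu/p)I_p$. The preceding proof and the law of large numbers give, in probability,

$$\max_i|Q_{ii}-b_0|\to0,\qquad \|z\|^2/n\to a_0,\qquad b:=z'\Pi z/\|z\|^2\to b_0 .$$

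Since $\|\Pi z\|^2=b\|z\|^2$, we can write

$$\Pi z=bz+\sqrt{b(1-b)}\,\|z\|\,u,$$

where $u$ is a unit vector orthogonal to $z$. Given $z$, the law of $\Pi$ is invariant under rotations fixing $z$, so $u$ is uniform on the unit sphere of $z^\perp$. Wang and Leng (2016) use a similar invariance argument for screening in regression.

On an enlarged probability space, we may thus take $u$ to be the normalization of $\zeta-z(z'\zeta)/\|z\|^2$, where $\zeta\sim\mathrm N_p(0,I_p)$ is independent of $z$. This vector has squared length $(c+o_p(1))n$, and $z'\zeta/\|z\|^2=O_p(n^{-1/2})$. With (A.7) we obtain, uniformly in $i\notin j_*$,

$$(Qz)_i=b_0z_i+\{b_0(1-b_0)a_0/c\}^{1/2}\zeta_i+o_p(\sqrt{\log n}).$$

The leading terms are $p-p_*$ independent centered normal variables, each with variance $b_0^2+b_0(1-b_0)a_0/c$. Their largest square, divided by $2\log n$, converges in probability to this variance. By (A.6),

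$$\frac{\max_{i\notin j_*}nR_i}{\log n}\ \xrightarrow{p}\ \frac{2\{b_0^2+b_0(1-b_0)a_0/c\}}{b_0^2a_0}=d_0 .$$

Comparison with the threshold $(1+o(1))d$ proves both assertions. ∎
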